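# Detuning saddle point dynamics: convergence of the subgradient method by choice of gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient method for a concave-convex function can oscillate forever, and the usual remedies alter the function or add states. We ask when it suffices to choose the gains, that is, the speeds at which individual variables are updated. With one set of variables in an arbitrary closed convex set and the other in a box, we prove a dichotomy decided by an explicit graph. Either the method oscillates for all gains, or it converges globally for all gains outside an algebraic hypersurface, whose degree we bound sharply. It follows that unmodified primal-dual multipath congestion control converges on every network for almost all gains, and that one explicit sequence of gains works for all networks at once. If the number of routes per source is bounded, random gains give an inverse polynomial decay rate with high probability. In contrast, deciding whether a network converges for all gains is coNP-complete.

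## I. Introduction

The saddle point dynamics of Arrow, Hurwicz and Uzawa [1] are widely used in network optimization because they are decentralized. Without strict concavity they need not converge. Holding and Lestas [2], [3] showed that their limiting solutions solve a linear ODE on a face of the constraint set. Their main application is multipath congestion control, where they give a condition on the network under which oscillations persist.

The established response to such oscillations is to change the algorithm. Proximal terms are used in [4], modified constraints and penalties in [5], [6], and auxiliary variables in [3], [7]. The last of these works also gives a general sufficient condition for convergence in terms of observability.

Any implementation already has free parameters, since each variable is updated with some gain. Gains are usually set to one because a change of coordinates absorbs them. That change of coordinates alters the function, however, and can alter whether the method converges. This paper determines *which oscillations belong to the problem and which belong only to the gains*. In multipath congestion control, all of them turn out to be of the second kind.

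The closest result on generic convergence is due to Wang and Chizat [8]. For unconstrained games, they prove local convergence when the symmetric part of the Jacobian is non-zero and the whole coupling matrix is generic. In a network the coupling matrix is prescribed, sparse and often highly symmetric. We leave the problem unchanged and vary one number per multiplier. The resulting criterion is global, is necessary and sufficient, and allows projections and degenerate or non-unique saddle points.

The passage from generic parameters to a graph condition is in the spirit of structural controllability [9], [10], where the non-zero matrix entries are the free parameters. Stability for *all* parameters has been studied by Koerts et al. [11] for networks of damped and undamped oscillators, and there it leads to an NP-complete colouring problem. Our hardness theorem is a counterpart for routing.

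Section II collects preliminaries and Section III formulates the problem. The general results are in Section IV. Section V applies them to multipath routing and to a semidefinite program. Proofs are given in the appendices.

## II. Preliminaries

### A. Convex analysis

For a closed convex set $C$ and $z\in C$, let $N_C(z)$ be the normal cone and put
$$L(C,z)=\{u:\ z\pm\theta u\in C\text{ for some }\theta>0\}.$$
This is the subspace parallel to the minimal face of $C$ containing $z$. We write $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Signs of vectors are taken componentwise, with $\operatorname{sign}0=0$.

Let $K=K_x\times K_y\subseteq\mathbb R^n\times\mathbb R^m$ be closed and convex. Let $\varphi\in C^2$ be concave in $x$ and convex in $y$ on $K$. A point of $K$ is a *saddle point* if $\varphi_x\in N_{K_x}(x)$ and $-\varphi_y\in N_{K_y}(y)$. The saddle points form a product of two closed convex sets.

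### B. Limiting solutions

The subgradient method is
$$\dot x\in\varphi_x-N_{K_x}(x),\qquad \dot y\in-\varphi_y-N_{K_y}(y).\tag{1}$$
This inclusion has the same solutions as the projected ODE used in [3], see [12]. The method is *globally convergent* if every trajectory converges to a saddle point. Let $\Omega$ be the union of the $\omega$-limit sets of its trajectories.

**Theorem 1** (Holding and Lestas [3, Section IV]). *Let $0$ be a saddle point. Let $\Pi$ be the orthogonal projection onto the span of the minimal face of $K$ containing all saddle points. Then every trajectory of (1) is asymptotic to a trajectory in $\Omega$, and every trajectory in $\Omega$ solves*
$$\dot z=\Pi\begin{bmatrix}0&\varphi_{xy}(0)\\-\varphi_{yx}(0)&0\end{bmatrix}\Pi z .$$

## III. Problem formulation

We assume that a saddle point exists and that $K_y$ is a product of closed intervals. The latter holds for the Lagrangian of any concave program with scalar equality and inequality constraints. The set $K_x$ remains an arbitrary closed convex set.

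For $w\in(0,\infty)^m$ and $W=\operatorname{diag}(w)$, the *subgradient method with gains $w$* is
$$\dot x\in\varphi_x-N_{K_x}(x),\qquad W^{-1}\dot y\in-\varphi_y-N_{K_y}(y).\tag{2}$$
Its equilibria, and the information needed to update each variable, do not depend on $w$. Fixed gains on $x$ can be absorbed into the coordinates. We call $w$ *resonant* if (2) is not globally convergent.

Our contributions are the following.

- We determine the resonant gains exactly, and show that they form either the whole positive orthant or a subset of a hypersurface.
- We find how many gain values are needed to avoid resonance in the worst case, and how likely random gains are to avoid it.
- For multipath routing, we prove generic convergence on every network, a decay rate for random gains, and coNP-completeness of convergence for all gains.

## IV. Main results

Section IV-A reduces convergence to an eigenvector test whose data do not depend on the gains. Section IV-B describes the gains that fail this test. The proofs are in Appendix A.

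### A. An exact test for resonance

Translate coordinates so that $0$ is in the *relative interior* of the set of saddle points. Let $\Pi_x$ and $\Pi_y$ be the orthogonal projections onto $L(K_x,0)$ and $L(K_y,0)$. Define
$$B=\Pi_x\varphi_{xy}(0)\Pi_y,\qquad G=B^TB,\qquad \psi(x,y)=\varphi(x,y)-x^TBy .$$
The function $\psi$ is concave-convex on $K$ and has the same gradient at $0$ as $\varphi$. Its saddle points therefore form a product $\mathcal R_x\times\mathcal R_y$ containing $0$. Define the subspace
$$Z=\{v\in L(\mathcal R_y,0):\ Bv\in L(\mathcal R_x,0)\}.$$

**Theorem 2.** *The gains $w$ are resonant if and only if*
$$WGv=\omega^2v\quad\text{for some }v\in Z\setminus\{0\}\text{ and }\omega>0.\tag{3}$$
*In that case, for all small $\theta$, the method (2) has the periodic trajectory*
$$x(t)=\theta\omega^{-1}Bv\sin\omega t,\qquad y(t)=\theta v\cos\omega t.\tag{4}$$

*Remark.* For unconstrained quadratic functions with a unique saddle point, (3) is the eigenvector test of [8, Theorem 2.1]. In general, $Z$ also records damping that the Hessian does not detect, caused by higher order terms or by the boundary of $K$.

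**Example 1.** Take $\varphi=-\frac12x_1^2+(x_1+x_2)y$ on $\{x_1\ge a\}$ with $a\geq0$, as in [3]. Here $G=1$, and the saddle set of $\psi$ is $\{x_1=a,\ y\le a\}$ in the original coordinates. Hence $Z=\mathbb R$ for $a>0$ and $Z=\{0\}$ for $a=0$. This recovers the bifurcation found in [3] and shows that it occurs for every gain on $y$.

### B. The set of resonant gains

If $G=0$, no gains are resonant, so assume $G\ne0$. The *coupling graph* has a vertex $i$ whenever $G_{ii}>0$, and an edge $\{i,l\}$ whenever $i\neq l$ and $G_{il}\ne0$. A vertex $i$ is *damped* if $e_i\notin Z$. With $p$ the number of vertices, put
$$\rho=\min\{p,\ 1+\operatorname{rank}G\}\le m .$$

For a Lagrangian, the vertices are constraints, and two are adjacent when their projected gradients are not orthogonal. A vertex $i$ is damped, for example, if $\varphi(\cdot,0)$ is not constant near $0$ on the line through $Be_i$.

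**Theorem 3.** *Exactly one of the following holds.*

1. *Some connected component of the coupling graph has no damped vertex, and all gains are resonant.*
2. *Every component has a damped vertex, and there is a non-zero homogeneous polynomial $\Delta$ such that (2) is globally convergent whenever $\Delta(w)\ne0$. It has total degree $\binom\rho2$ and degree at most $\rho-1$ in each variable.*

Thus convergence for one choice of gains implies convergence for an open set of gains of full measure. The degree bounds show that coarsely quantized gains suffice.

**Corollary 4.** *Suppose that every component has a damped vertex.*

1. *Given any list of $\rho$ distinct positive values for each gain, some selection from the lists makes (2) globally convergent.*
2. *If the gains are drawn independently and uniformly from lists of $N$ distinct positive values, then (2) is globally convergent with probability at least $1-\binom\rho2/N$.*

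**Example 2** (sharpness). Consider one source with $m$ parallel links:
$$\varphi(x,y)=\log(1+\mathbf 1^Tx)+y^T(\mathbf 1-x),\qquad x,y\in\mathbb R^m_+ .$$
Here $G=I$, $Z=\mathbf 1^\perp$ and $\rho=m$. By Theorem 2, $w$ is resonant exactly when two gains coincide. Any polynomial vanishing on the resonant gains is therefore divisible by $\prod_{i<l}(w_i-w_l)$, so both degree bounds are attained. A common list of $m-1$ values never suffices. With a common list of $N$ values, the failure probability is asymptotic to $\binom m2/N$ as $N\to\infty$.

Solving (3) for $w$ gives the criterion for convergence regardless of the gains.

**Corollary 5.** *The method is globally convergent for all gains if and only if no $v\in Z\setminus\{0\}$ satisfies $\operatorname{sign}(Gv)=\operatorname{sign}(v)$.*

## V. Applications

The proofs for this section are in Appendix B.

### A. Multipath congestion control

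A network has $m$ links with capacities $C_i>0$, and $n$ routes. Each route uses at least one link and belongs to exactly one source. Let $A$ and $H$ be the link-route and source-route incidence matrices. Each source $s$ has a strictly concave increasing utility $U_s\in C^2[0,\infty)$. The Lagrangian
$$\varphi(x,y)=\sum_sU_s((Hx)_s)+y^T(C-Ax)$$
has a saddle point on $\mathbb R^n_+\times\mathbb R^m_+$. With route gains $\Gamma=\operatorname{diag}(\gamma)$ and link gains $W$, the dynamics are
$$\dot x_j=\gamma_j\big[(H^TU'(Hx)-A^Ty)_j\big]^+_{x_j},\qquad \dot y_i=w_i\big[(Ax-C)_i\big]^+_{y_i},\tag{5}$$
where $[a]^+_b$ equals $a$ if $b>0$ and $\max\{a,0\}$ if $b=0$. For unit gains, this is the system shown in [3] to oscillate on many networks.

#### 1) Almost all gains

**Theorem 6.** *Fix $A$, $H$ and the route gains.*

1. *For all link gains outside the zero set of a non-zero polynomial, (5) is globally convergent for all capacities and utilities.*
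2. *For given capacities and utilities, link gains drawn independently and uniformly from lists of $N$ values give global convergence with probability at least $1-\binom m2/N$.*

*Both statements also hold with routes and links exchanged, and $n$ in place of $m$. If the route gains are rational and $w_i=\exp(1/\sqrt{p_i})$, where $p_i$ is the $i$th prime, then (5) is globally convergent on every network.*

In particular, sources can remove the oscillations by randomizing their own gains once. No additional states or messages are needed.

#### 2) Decay rate under random gains

Gains close to resonance give slow convergence, so we next estimate the margin that random gains provide.

A saddle point is *strictly complementary* if the argument of each bracket in (5) is negative whenever the corresponding variable is zero. Suppose that such a point exists. All such points have the same support and the same value of $Hx$. For the next theorem only, delete the routes with zero flow, the sources left without routes and the links with zero price. Let $n$ count the remaining routes, put $D=\operatorname{diag}(-U_s'')$ at the saddle point, and define
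$$M_0=\begin{bmatrix}-H^TDH&-A^TW^{1/2}\\W^{1/2}A&0\end{bmatrix}.$$
Up to scaling, this is the linearization of (5) with unit route gains.

**Theorem 7.** *Suppose that each source has at most $k$ routes. Let $\kappa\ge1$ be such that $D\succeq I/\kappa$ and the non-zero singular values of $M_0$ lie in $[1/\kappa,\kappa]$. Let $\varepsilon,\eta\in(0,1]$, and draw the numbers $1/\gamma_j$ independently and uniformly from $[1,1+\eta]$. Put*
$$\alpha_0=\Big(\frac{\varepsilon\eta}{2n\kappa}\Big)^{45k}.$$
*With probability at least $1-\varepsilon$, the system (5) is globally convergent and every non-zero eigenvalue of its linearization has real part less than $-\alpha_0$. Every trajectory with a strictly complementary limit then converges as $O(e^{-\alpha_0t})$.*

*Remark.* The exponent has not been optimized, but a polynomial loss is unavoidable. For the network of Example 2 with two links and $W=I$, the linearization has a simple imaginary eigenvalue when $\gamma_1=\gamma_2$. Its real part is smooth and non-positive nearby, hence $O((\gamma_1-\gamma_2)^2)$. For $n/2$ disjoint copies and $\varepsilon\le\frac12$, the decay rate is therefore $O((\varepsilon\eta/n)^2)$ with probability at least $\varepsilon$.

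#### 3) All gains

**Theorem 8.** *Let the input be a network whose routes are paths in a directed graph, with integer capacities, utilities that are positive integer multiples of $\log(1+r)$, and a rational strictly complementary saddle point. Each of the following is coNP-complete:*

1. *deciding whether (5) is globally convergent for all link gains, with unit route gains;*
2. *deciding whether (5) is globally convergent for all link and route gains.*

A real square matrix is *D-stable* if its product with every positive diagonal matrix is Hurwitz. This property was related to the real structured singular value in [13]. Our reduction uses sign conditions of the kind behind the P-matrix problem [14], and has the following by-product.

**Corollary 9.** *Deciding D-stability is coNP-hard, even for matrices $M$ with entries in $\{0,\pm1\}$ and $M+M^T\preceq0$.*

### B. The max-cut relaxation

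Our last application has a non-polyhedral domain. Let $Q$ be the Laplacian of a graph with positive edge weights. The relaxation of [15] maximizes $\langle Q,X\rangle$ over $X\succeq0$ with unit diagonal. Its Lagrangian is $\langle Q,X\rangle+y^T(\mathbf 1-\operatorname{diag}X)$, on $\{X\succeq0\}\times\mathbb R^m$.

**Proposition 10.** *For every graph without isolated vertices, (2) is globally convergent with $w_i=2^i$, and hence for almost all gains. With unit gains it has periodic trajectories for every connected bipartite graph.*

## VI. Conclusion

The oscillations of the subgradient method can be removed by a choice of gains exactly when each component of the coupling graph has a damped vertex. Almost every choice then works. Multipath congestion control always meets this condition, although certifying convergence for every choice is coNP-complete. We do not know whether the exponent in Theorem 7 can be made independent of the number of routes per source.

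## Appendix A. Proofs of the main results

### A. Outline of the proofs

For Theorem 2, convexity lets us extract a single harmonic from any limiting oscillation. For Theorem 3, we solve the eigenvalue equation for the gains and count dimensions. An observability determinant then supplies the polynomial.

### B. The test for resonance

**Proof of Theorem 2.** Consider the linear system
$$\dot x=By,\qquad \dot y=-WB^Tx.\tag{6}$$
Put $\mathcal R=\mathcal R_x\times\mathcal R_y$. Substituting (6) into (2) gives the saddle point conditions for $\psi$. Hence *a solution of (6) is a trajectory of (2) if and only if it stays in $\mathcal R$*.

If (3) holds, then (4) solves (6). For small $\theta$ it stays in $\mathcal R$, by the definition of $Z$. So $w$ is resonant.

For the converse, the substitution $y=W^{1/2}y'$ turns (2) into (1) for $\varphi(x,W^{1/2}y')$. Since $0$ is in the relative interior of the saddle set, every face containing $0$ contains all saddle points. Also, $L(K_y,0)$ is a coordinate subspace, so it is unchanged by the substitution and $\Pi_y$ commutes with $W$. Theorem 1 therefore shows that all trajectories in $\Omega$ solve (6), and thus lie in $\mathcal R$. In particular, the saddle points of $\varphi$ are exactly the equilibria of (6) in $\mathcal R$.

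If $w$ is resonant, $\Omega$ contains a non-constant trajectory $z(t)$. The matrix of (6) is similar to a skew-symmetric matrix, so
$$z(t)=z_0+\sum_{l=1}^q z_l(t),\qquad q\geq1 .$$
Here each term solves (6), $z_0$ is constant, and the $z_l$ are non-zero harmonics with distinct frequencies $\omega_l>0$.

As $\mathcal R$ is closed and convex, it contains the time average $z_0$, which is thus a saddle point of $\varphi$. For every $t\ge0$ it also contains
$$\lim_{T\to\infty}\frac{\int_0^T(1+\cos\omega_1s)\,z(t+s)\,ds}{\int_0^T(1+\cos\omega_1s)\,ds}=z_0+\tfrac12z_1(t).$$
By the choice of origin, $-\delta z_0$ is a saddle point of $\varphi$ for some $\delta>0$, so it belongs to $\mathcal R$. A convex combination gives
$$\frac{\delta}{2(1+\delta)}z_1(t)\in\mathcal R\qquad\text{for all }t\geq 0 .$$

Since $z_1(t+\pi/\omega_1)=-z_1(t)$, the curve $z_1=(x_1,y_1)$ lies in the subspace $L(\mathcal R_x,0)\times L(\mathcal R_y,0)$. So does its derivative. By (6), $y_1$ is not identically zero. Choose $t$ with $v=y_1(t)\ne0$. Then $Bv=\dot x_1(t)$ shows that $v\in Z$, and $WGv=-\ddot y_1(t)=\omega_1^2v$. ∎

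**Proof of Corollary 5.** For given $v$, the equation $WGv=\omega^2v$ has a solution $w>0$, $\omega>0$ exactly when $Gv$ and $v$ have the same signs. ∎

### C. The set of resonant gains

For a $\rho\times\rho$ matrix $M$ and a vector $d$, let $\mathcal O(M,d)$ be the determinant with rows $d^T,d^TM,\dots,d^TM^{\rho-1}$. By the Hautus test, it vanishes exactly when $d^T$ annihilates an eigenvector of $M$.

**Lemma 11.** *The polynomial $t\mapsto\mathcal O(M+tab^T,d)$ has degree at most $\rho-1$.*

**Proof.** By continuity we may assume that $(M,a)$ is controllable. A change of basis independent of $t$ multiplies $\mathcal O$ by a non-zero constant. We may therefore take $a=e_\rho$ and $M$ in companion form.

Then $M_t=M+tab^T$ satisfies $e_1^TM_t^i=e_{i+1}^T$ for $i<\rho$. With $q(s)=\sum_{i<\rho}d_{i+1}s^i$, we obtain $d^TM_t^i=e_{i+1}^Tq(M_t)$. Hence $\mathcal O(M_t,d)=\det q(M_t)$. This is a constant times a product of at most $\rho-1$ factors $\det(M_t-\mu I)$, each of which is affine in $t$. ∎

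**Lemma 12.** *Let $G\neq0$ be symmetric and positive semidefinite, with graph and $\rho$ as in Section IV-B. Let $c$ be a vector that is non-zero at some vertex of each component. Let $\mathcal N$ be the set of $w>0$ for which*
$$WGv=\lambda v,\qquad c^Tv=0\tag{7}$$
*has a solution with $v\ne0$ and $\lambda>0$. Then $\mathcal N$ is the set of positive zeros of a non-zero homogeneous polynomial $\Delta$ of total degree $\binom\rho2$ and degree at most $\rho-1$ in each variable. If $G$ and $c$ are rational, $\Delta$ can be taken rational.*

**Proof.** If $G_{ii}=0$, then row $i$ of $G$ vanishes and (7) forces $v_i=0$. We delete such indices, so that $G$ is $p\times p$.

*Step 1: $\mathcal N$ has measure zero.* Let $\Sigma$ be the support of a solution $v$ of (7). Then $v$ lies in
$$Z_\Sigma=\{v\in\mathbb R^\Sigma:\ c^Tv=0,\ (Gv)_l=0\text{ for all }l\notin\Sigma\}.$$
This is a proper subspace of $\mathbb R^\Sigma$. Indeed, if an edge joins $i\in\Sigma$ to a vertex outside $\Sigma$, then $e_i\notin Z_\Sigma$. Otherwise $\Sigma$ is a union of components, and it contains an index $i$ with $c_i\ne0$.

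For $i\in\Sigma$ we have $(Gv)_i\ne0$ and $w_i=\lambda v_i/(Gv)_i$. Normalize $|v|=1$. Then $(w_i)_{i\in\Sigma}$ lies in a smooth image of a manifold of pairs $(\lambda,v)$ of dimension $\dim Z_\Sigma<|\Sigma|$. This image has measure zero, and there are finitely many $\Sigma$.

*Step 2: the polynomial.* Let $r=\operatorname{rank}G$. The matrix $WG$ is similar to $W^{1/2}GW^{1/2}$, so it has $r$ positive eigenvalues.

If $r=p$, put $M(w)=WG$ and $d=c$. If $r<p$, take a rank factorization $G=FF'$ with $F$ of size $p\times r$, rational when $G$ is, and put
$$M(w)=\begin{bmatrix}F'WF&0\\c^TWF&0\end{bmatrix},\qquad d=e_{r+1}.$$
In this second case, the eigenvectors annihilated by $d^T$ are the vectors $(u,0)$ with $F'WFu=\lambda u$ and $c^TWFu=0$. The eigenvalues of $F'WF$ are the positive eigenvalues of $WG$. The map $u\mapsto WFu$ matches these vectors with the solutions of (7).

In both cases $M(w)$ is $\rho\times\rho$, and $\Delta(w)=\mathcal O(M(w),d)$ vanishes at a positive $w$ exactly when $w\in\mathcal N$. By Step 1, $\Delta\ne0$. Since $M$ is linear in $w$, the polynomial $\Delta$ is homogeneous of degree $0+1+\dots+(\rho-1)$. The coefficient of each $w_i$ in $M$ has rank at most one, so Lemma 11 gives the remaining bound. ∎

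**Proof of Theorem 3.** If a component $\Sigma$ has no damped vertex, then $\mathbb R^\Sigma\subseteq Z$. This subspace is invariant under $WG$, whose restriction has real eigenvalues and positive trace. So (3) holds for every $w$.

Otherwise choose $c\in Z^\perp$ with $c_i\ne0$ at every damped vertex. This is possible because each such vertex excludes only a proper subspace of $Z^\perp$. Then (3) implies (7), and Lemma 12 applies. ∎

**Proof of Corollary 4.** A non-zero polynomial of degree less than $\rho$ in each variable cannot vanish on a product of sets of size $\rho$. The second claim is the Schwartz–Zippel bound, which says that the probability of a zero is at most the total degree divided by $N$. ∎

## Appendix B. Proofs of the results in Section V

### A. Almost all gains

Let $(\bar x,\bar y)$ be in the relative interior of the saddle set. Form $\hat A$ from $A$ by setting to zero the rows with $\bar y_i=0$ and the columns with $\bar x_j=0$. This matrix does not depend on the gains. By complementary slackness, any strictly complementary saddle point has the same support as $(\bar x,\bar y)$.

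**Lemma 13.** *If (5) is not globally convergent, there are non-zero $u,v$ and $\omega>0$ with*
$$\Gamma\hat A^Tv=\omega u,\qquad W\hat Au=\omega v,\qquad Hu=0.\tag{8}$$
*The converse holds if a strictly complementary saddle point exists.*

**Proof.** In the coordinates $\Gamma^{-1/2}(x-\bar x)$ we have $B=-\Gamma^{1/2}\hat A^T$. Take $v,\omega$ from Theorem 2 and put $u=\Gamma\hat A^Tv/\omega$. The first two equations follow. As $v\in Z$, the function $\varphi(\bar x+\theta u,\bar y)$ is constant for small $|\theta|$. Strict concavity of the utilities gives $Hu=0$.

Conversely, add $\theta(u\sin\omega t,-v\cos\omega t)$ to a strictly complementary saddle point. By (8), the resulting curve satisfies (5) in the positive coordinates. For small $\theta$ these stay positive, and the arguments of the other brackets stay negative. ∎

**Proof of Theorem 6.** If $\hat A=0$, then (8) is impossible. Otherwise note that $Hu=0$ implies $\mathbf 1^Tu=0$.

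For link gains, (8) implies (7) with $G=\hat A\Gamma\hat A^T$ and $c=\hat A\Gamma\mathbf 1$. Since $\hat A$ is non-negative, $c_i>0$ at every vertex. For route gains, (8) implies (7) for $u$, with $\Gamma$ in place of $W$, $G=\hat A^TW\hat A$ and $c=\mathbf 1$.

Lemma 12 applies in both cases, and the Schwartz–Zippel bound gives the second claim. For the first, multiply the polynomials of the finitely many possible matrices $\hat A$.

If $\Gamma$ is rational, the polynomials in $w$ are rational. The algebraic numbers $1/\sqrt{p_i}$ are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem their exponentials are algebraically independent, which proves the last claim. ∎

### B. Decay rate

We need a quantitative form of Lemma 12. Step 1 below is a crude version of Wegner's estimate [16]. The other steps gain a further small factor, which permits a union bound over all frequencies.

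**Lemma 14.** *Let $G_0$ be a symmetric $n\times n$ matrix with $\|G_0\|\le1$, and let $\beta\ge2$. Let the rows of $H$ be the indicators of a partition of $\{1,\dots,n\}$ into classes of size at most $k$. Let $\Lambda$ be diagonal, with independent entries uniform on $[1,1+\eta]$. For $\varepsilon,\eta\in(0,1]$ put*
$$R=\frac{16n^5\beta}{\varepsilon\eta^2},\qquad\delta=(2\beta^2R^2)^{-k}.$$
*With probability at least $1-\varepsilon$, all real unit vectors $u$ and all $\tau\in[0,\beta]$ satisfy*
$$\max\{|(\Lambda-\tau G_0)u|,\ |Hu|\}>\delta/2 .$$

**Proof.** Fix $\tau$ and put $T=\Lambda-\tau G_0$. Write $T_J$ for the principal submatrix on an index set $J$.

*Step 1: varying one entry.* Fix $j$, a number $a>0$, and all entries of $\Lambda$ except $\Lambda_j$. Consider the values of $\Lambda_j$ for which some unit $u$ has $|Tu|\le a$ and $|u_j|\ge n^{-1/2}$. For two such values, symmetry gives
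$$|\Lambda_j-\Lambda_j'|\,|u_ju_j'|=|u'^TTu-u^TT'u'|\le2a .$$
These values therefore have conditional probability at most $2na/\eta$.

Every unit vector has a coordinate of modulus at least $n^{-1/2}$. The same argument for $T_J$, summed over coordinates, shows that $T_J$ is almost surely invertible and
$$\mathbb P(\|T_J^{-1}\|\ge R)\le\frac{2n^2}{\eta R}.\tag{9}$$

*Step 2: eliminating one class.* Let $j=j_0,j_1,\dots,j_q$ be the class of $j$, with indicator $c$. Let $J_i$ be the complement of $\{j_0,\dots,j_i\}$, and let $g$ be column $j$ of $T$. Define
$$h_i=1-c_{J_i}^TT_{J_i}^{-1}g_{J_i},\qquad\text{so that }h_q=1 .$$
For $i\ge1$ and $l=j_i$, the block inverse formula gives
$$h_{i-1}=h_i-r_i/\sigma_i,\qquad \sigma_i=T_{ll}-T_{lJ_i}T_{J_i}^{-1}T_{J_il},$$
where $h_i$, $r_i$ and $\sigma_i-\Lambda_l$ do not depend on $\Lambda_l$. Thus $h_{i-1}\sigma_i$ is affine in $\Lambda_l$ with slope $h_i$, and
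$$\mathbb P\big(|h_{i-1}\sigma_i|<|h_i|/R\big)\le\frac2{\eta R}.\tag{10}$$

Let $\mathcal B_j$ be the union of the events in (9) for $J_0,\dots,J_q$ and the events in (10). It does not depend on $\Lambda_j$, and has probability at most $4n^3/(\eta R)$. Outside $\mathcal B_j$ we have $|\sigma_i|\le2+\beta+\beta^2R\le2\beta^2R$. Hence
$$\|T_{J_0}^{-1}\|<R,\qquad |h_0|\ge(2\beta^2R^2)^{-(k-1)}=2\beta^2R^2\delta.\tag{11}$$

*Step 3: one value of $\tau$.* Suppose a unit $u$ satisfies $|Tu|\le\delta$, $|Hu|\le\delta$ and $|u_j|\ge n^{-1/2}$. Solving for $u_{J_0}$ gives
$$c^Tu=h_0u_j+c_{J_0}^TT_{J_0}^{-1}(Tu)_{J_0}.$$
Outside $\mathcal B_j$ this yields $|h_0|\le\sqrt n\,(1+\sqrt nR)\delta\le2nR\delta$, contrary to (11). So $\mathcal B_j$ must occur.

Now condition on all entries except $\Lambda_j$, apply Step 1, and sum over $j$. The probability that some unit $u$ has $|Tu|\le\delta$ and $|Hu|\le\delta$ is at most
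$$n\cdot\frac{2n\delta}\eta\cdot\frac{4n^3}{\eta R}=\frac{\varepsilon\delta}{2\beta}.$$

*Step 4: all values of $\tau$.* Choose at most $2\beta/\delta$ points of $[0,\beta]$ so that every $\tau$ is within $\delta/2$ of one of them. Moving $\tau$ by $\delta/2$ changes $Tu$ by at most $\delta/2$. A union bound completes the proof. ∎

**Proof of Theorem 7.** Global convergence holds almost surely by Theorem 6.

In the coordinates $(\Gamma^{-1/2}x,W^{-1/2}y)$ the linearization is $M=\Theta M_0\Theta$, with $\Theta=\operatorname{diag}(\Gamma^{1/2},I)$. Its non-zero singular values lie in $[1/(2\kappa),\kappa]$. Since $M+M^T\preceq0$, we have $\ker M=\ker M^T$. So every non-zero eigenvalue $\zeta$ satisfies $1/(2\kappa)\le|\zeta|\le\kappa$, and $\alpha=-\operatorname{Re}\zeta\geq0$. This settles real eigenvalues.

Let $\zeta$ be non-real, and put $\Lambda=\Gamma^{-1}$ and $G=A^TWA$. Eliminating the prices gives a complex unit vector $u$ with
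$$(\zeta^2\Lambda+\zeta H^TDH+G)u=0 .$$
Multiplying by $u^*$ gives a real quadratic equation for $\zeta$. The sum of its roots shows that
$$u^*H^TDHu=2\alpha\,u^*\Lambda u\le4\alpha .$$
Hence both $|Hu|$ and $|H^TDHu|$ are at most $2\sqrt{\kappa\alpha}$. Using $\big|\zeta^2+|\zeta|^2\big|=2\alpha|\zeta|$ and $\alpha\le\kappa$, we obtain
$$\big|(\Lambda-|\zeta|^{-2}G)u\big|\le\frac{4\alpha+2\sqrt{\kappa\alpha}}{|\zeta|}\le12\kappa^{3/2}\sqrt\alpha .$$
Normalize the larger of the real and imaginary parts of $u$. For the resulting real unit vector, both this residual and $|Hu|$ are at most $17\kappa^{3/2}\sqrt\alpha$.

Apply Lemma 14 with $G_0=G/\kappa^2$ and $\beta=4\kappa^4$. With probability at least $1-\varepsilon$, all non-real eigenvalues satisfy
$$\alpha>\frac{\delta^2}{34^2\kappa^3}\ge\frac1{2^{11}\kappa^3}\Big(\frac{\varepsilon^4\eta^8}{2^{34}n^{20}\kappa^{32}}\Big)^k\ge\alpha_0 .$$

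Finally, let a trajectory tend to a strictly complementary saddle point $z^*$. The coordinates that vanish at $z^*$ eventually have drift bounded above by a negative constant, so they reach zero in finite time and stay there. The others then solve a $C^1$ ODE. In the scaled coordinates its vector field is orthogonal to
$$\ker M=\big(\ker H\Gamma^{1/2}\cap\ker A\Gamma^{1/2}\big)\times\ker A^TW^{1/2}.$$
The component of $z-z^*$ in $\ker M$ is thus constant, and hence zero. On $(\ker M)^\perp$ the linearization has spectral abscissa less than $-\alpha_0$, and the stated decay follows. ∎

### C. All gains

**Proof of Theorem 8.** By Lemma 13, some link and route gains are resonant exactly when there are $u\ne0$ and $v$ with
$$Hu=0,\qquad\operatorname{sign}u=\operatorname{sign}\hat A^Tv,\qquad\operatorname{sign}v=\operatorname{sign}\hat Au.\tag{12}$$
For unit route gains, the middle condition becomes $u=\hat A^Tv$. Once the signs are guessed, either system is a linear feasibility problem. Both problems are therefore in coNP.

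For hardness we use set splitting, which is NP-complete [17]. We are given subsets of $\{1,\dots,q\}$ of size two or three, and ask for a two-colouring with no monochromatic subset.

*Step 1: construction.* Take formal variables $t_1,t_2,t_3,\xi_1,\dots,\xi_q$ and the following pairs $(\alpha,\beta)$ of linear forms:

- the *basic* pair $(s,0)$ for each variable $s$;
- $(\xi_i,t_1)$ and $(t_1+t_2+t_3,\xi_i)$ for each $i$;
- $(t_1+\dots+t_{|S|},\ \sum_{i\in S}\xi_i)$ for each given subset $S$.

For each pair, create two *main* links labelled $\beta+\alpha$ and $\beta-\alpha$, and a source with two routes. Each route uses one of these main links and a private *spare* link. Denote the links of the basic pair $(s,0)$ by $[s]$ and $[-s]$.

Add a single-route source for each of the following sets of main links:

- $\{[s],[-s]\}$ for each variable $s$;
- $\{[t_1],[-t_2]\}$ and $\{[t_1],[-t_3]\}$;
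- each non-basic main link, with label $\sum_s\sigma_ss$ where $\sigma_s\in\{0,\pm1\}$, together with the links $[-\sigma_ss]$ for $\sigma_s\ne0$.

A vector on the main links sums to zero over all these sets exactly when it is obtained by evaluating the labels at a point with $t_1=t_2=t_3=:t$.

Realize the links as disjoint directed edges. Complete each route to a path from its source to its destination with private connecting links of capacity $2$. Give every other link a capacity equal to the number of routes through it. Use the utility $6\log(1+r)$ for two-route sources, and $2\ell\log(1+r)$ for a single route through $\ell$ main links.

Set all flows to $1$, the prices of connecting links to $0$, and all other prices to $1$. This is a strictly complementary saddle point, and the construction takes polynomial time.

*Step 2: resonance gives a splitting.* Suppose (12) holds. Then $u$ vanishes on single-route sources, so $\hat A^Tv$ vanishes there too. On the main links, $v$ is therefore the evaluation of the labels at some $(t,\xi)$.

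The two routes of any other source carry opposite values of $u$. These are also the values of $\hat Au$ on its two main links. Hence $\operatorname{sign}(\beta+\alpha)=-\operatorname{sign}(\beta-\alpha)$ for each pair, which means that
$$|\alpha|>|\beta|\quad\text{or}\quad\alpha=\beta=0 .$$
As $u\ne0$, we have $(t,\xi)\ne0$. The pairs $(3t,\xi_i)$ then force $t\ne0$. The remaining pairs give $|\xi_i|>|t|$ and $|\sum_{i\in S}\xi_i|<|S||t|$. Colouring $i$ by the sign of $\xi_i$ splits every $S$.

*Step 3: a splitting gives resonance with unit route gains.* Put $t=1$ and $\xi_i=\pm2$ according to the colouring. Define $v$ on the main links by their labels. Every pair has $|\alpha|>|\beta|$, so its two values have opposite signs. They have modulus at most $5$.

For a route $j$ of a two-route source, with main link $i$, put $u_j=6\operatorname{sign}v_i$ and give its spare link the value $u_j-v_i$. Set all other entries of $u$ and $v$ to zero. Then (12) holds with $u=\hat A^Tv$.

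Steps 2 and 3 prove hardness of both problems. ∎

**Proof of Corollary 9.** Let $A_0$ consist of the rows of $A$ for the main links above, and put
$$M=\begin{bmatrix}-H^TH&-A_0^T\\A_0&0\end{bmatrix}.$$
Its entries lie in $\{0,\pm1\}$, and $M+M^T\preceq0$. So $\operatorname{diag}(\Gamma,W)M$ fails to be Hurwitz exactly when it has an eigenvalue $\mathrm i\omega$ with $\omega\ge0$.

Write a corresponding eigenvector as $(u,-\mathrm iv)$. Taking real parts in the associated quadratic form gives $Hu=0$. The eigenvalue equation then becomes (8) with $A_0$ in place of $\hat A$. These equations have real coefficients, so $(u,v)\ne0$ can be taken real.

The case $\omega=0$ is impossible, because $u$ vanishes on single-route sources and the other columns of $A_0$ form a permutation matrix. Thus $M$ fails to be D-stable exactly when (12) is solvable with $A_0$. Steps 2 and 3, with the spare links omitted, show that this happens exactly when a splitting exists. ∎

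### D. The max-cut relaxation

**Proof of Proposition 10.** The program and its dual are strictly feasible, so saddle points exist. Take $(\bar X,\bar y)$ in the relative interior of the saddle set, and let $P$ be the orthogonal projection onto the range of $\bar X$. The normal cone at $\bar X$ consists of the negative semidefinite matrices that annihilate $P$. In particular, $\bar S=\operatorname{diag}(\bar y)-Q$ satisfies $\bar SP=0$.

With $V=\operatorname{diag}(v)$, we have $Bv=-PVP$ and $(Gv)_i=(PVP)_{ii}$. Suppose that (3) holds. As $v\in L(\mathcal R_y,0)$, the matrix $-\bar S-\theta(V-PVP)$ is normal at $\bar X$ for small $\theta$. Hence $VP=PVP$, so $V$ commutes with $P$ and $(Gv)_i=P_{ii}v_i$.

Let $\Sigma$ be the set of indices at which $v$ takes one of its non-zero values, and put $q=|\Sigma|$. Then $P$ is block diagonal with respect to $\Sigma$ and its complement, and $w_iP_{ii}=\omega^2$ on $\Sigma$.

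The block $\bar X_\Sigma$ has trace $q$ and range inside that of $P_\Sigma$. So $\bar X_\Sigma\preceq qP_\Sigma$, which gives $P_{ii}\ge1/q$ on $\Sigma$. Also $P_{ii}<1$, since otherwise $\bar Se_i=0$ and $i$ would be isolated. Consequently $q\geq2$ and
$$\max_{i\in\Sigma}w_i\Big/\min_{i\in\Sigma}w_i<q\le2^{q-1}.$$
This is impossible for $w_i=2^i$. Theorems 2 and 3 now give the first claim.

For a connected bipartite graph, let $s\in\{\pm1\}^m$ describe the bipartition, and let $\bar y$ be twice the vector of weighted degrees. Then $\bar S$ is the signless Laplacian, which is positive semidefinite with kernel spanned by $s$. With $\omega=m^{-1/2}$, put
$$X(t)=(1+\theta\sin\omega t)ss^T,\qquad y(t)=\bar y-\theta\omega^{-1}\cos(\omega t)\mathbf 1 .$$
Then $\dot y=\operatorname{diag}X-\mathbf 1$, and
$$\varphi_X-\dot X=-\bar S+\theta\omega^{-1}\cos(\omega t)\,(I-ss^T/m).$$
For small $\theta$ this matrix lies in the normal cone at $X(t)$. The curve is therefore a periodic trajectory with unit gains. ∎
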